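# A Single-Exponential Approximation Scheme for Hypercube Packing, and the Additive Error of Square Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of packing $n$ axis-parallel $d$-dimensional cubes into the fewest unit cubes, for fixed $d$. Correa and Kenyon showed how to use at most $(1+\epsilon)\mathrm{OPT}+1$ bins, but the time bounds of their scheme and of its successors are at least doubly exponential in $1/\epsilon$. We obtain $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins with $O(n\log n)+2^{\mathrm{poly}(1/\epsilon)}$ arithmetic operations. In polynomial time this gives $\mathrm{OPT}+O(\mathrm{OPT}/\log^{c}\mathrm{OPT})$ bins, where $c>0$ depends on $d$.

For squares with sides given in binary, both bounds are optimal up to the values of the exponents, assuming the Exponential Time Hypothesis. Assuming only $P\ne NP$, we exclude an additive error of $O(\mathrm{OPT}^{1-\beta})$ for squares, for every $\beta>0$. In particular, the $\mathrm{OPT}+1$ algorithm whose existence Correa and Kenyon left open does not exist unless $P=NP$.

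## 1 Introduction

One dimensional bin packing can be approximated very accurately. Fernandez de la Vega and Lueker [8] gave an asymptotic approximation scheme. Karmarkar and Karp [12] achieved an additive error of $O(\log^2\mathrm{OPT})$, which Hoberg and Rothvoss [9] reduced to $O(\log\mathrm{OPT})$. In the other direction, recent preprints show that every constant additive error [17], and even an error of $o(\log^*\mathrm{OPT})$ [7], is NP-hard to achieve.

Much less is known when the items are $d$-dimensional cubes and the bins are copies of $[0,1]^d$. Leung et al. [14] proved that it is NP-hard to decide whether a list of squares fits into one bin. Asymptotic approximation schemes for fixed $d$ were found independently by Bansal and Sviridenko [2] and by Correa and Kenyon [5]; see also their joint paper [1]. The scheme of [5, Theorem 1.1] uses at most $(1+\epsilon)\mathrm{OPT}+1$ bins, and its authors point out that a polynomial time algorithm using $\mathrm{OPT}+1$ bins remained possible. Later work gives schemes for circles [16], efficient schemes for fat objects in enlarged bins [4], and schemes for classes of nonconvex objects [6].

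These schemes create a gap between large and small items by setting aside a band of medium sizes. The band is chosen by averaging over about $1/\epsilon$ disjoint candidates. Items of side exponentially small in $1/\epsilon$ may therefore count as large (in [5], doubly exponentially small). Enumerating the possible contents of a bin then leads to time bounds that are at least doubly exponential in $1/\epsilon$. Within polynomial time, such bounds give a relative error no better than order $1/\log\log n$. We know of no better bound for cubes, even when $d=2$.

Let $\mathrm{OPT}(I)$ be the minimum number of bins for a list $I$. Our first result is the following.

**THEOREM 1.1.** *For every fixed $d$ there are a constant $C_d$ and a deterministic algorithm $A$ with the following property. On a list $I$ of $n$ cubes of dimension $d$ and a rational $\epsilon\in(0,1]$, it finds a packing into*
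$$A(I)\le\lceil(1+\epsilon)\,\mathrm{OPT}(I)\rceil$$
*unit bins, using $O(n\log n)+2^{O(\epsilon^{-C_d})}$ arithmetic operations on numbers whose length is polynomial in the input length and $1/\epsilon$.*

Taking $\epsilon=\Theta((\log n)^{-1/C_d})$ and using $n\ge\mathrm{OPT}(I)$ gives an additive guarantee. Bounds involving $\log\mathrm{OPT}$ are meant for $\mathrm{OPT}\ge2$.

**COROLLARY 1.1.** *For fixed $d$, cubes can be packed in polynomial time into $\mathrm{OPT}+O(\mathrm{OPT}/(\log\mathrm{OPT})^{1/C_d})$ bins.*

In one dimension, items smaller than the desired accuracy matter only through their total size. The main step towards Theorem 1.1 is that this remains true in every fixed dimension, with a threshold that is *polynomial* in the accuracy.

**THEOREM 1.2.** *Let $\kappa=100\cdot5^d$, and let $\eta=2^{-\ell}$ for an integer $\ell\ge1$. Let $I$ be a list of $d$-dimensional cubes of total volume $\mathrm{vol}(I)$, and let $L$ consist of its cubes of side greater than $\eta^\kappa$. Then*
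$$\mathrm{OPT}(I)\le\max\left\{\mathrm{OPT}(L),\ \left\lceil\frac{\mathrm{vol}(I)}{1-\eta}\right\rceil\right\}.$$

The error in Corollary 1.1 is far larger than the logarithmic error attainable in one dimension. Our last theorem shows that this is unavoidable already for squares. We write ETH for the Exponential Time Hypothesis [10].

**THEOREM 1.3.** *Consider square packing ($d=2$) with rational sides written in binary, and let $\beta>0$.*

*(a) Unless $P=NP$, no polynomial time algorithm always uses at most $\mathrm{OPT}+O(\mathrm{OPT}^{1-\beta})$ bins.*

*(b) Under ETH, no polynomial time algorithm always uses at most $\mathrm{OPT}+O(\mathrm{OPT}/(\log\mathrm{OPT})^{4+\beta})$ bins.*

*(c) Under ETH, no scheme achieves $(1+\epsilon)\mathrm{OPT}+1$ bins in time $2^{o(\epsilon^{-1/4})}$ times a polynomial in the input length.*

Thus, under ETH, the best additive error attainable for squares in polynomial time is $\mathrm{OPT}/(\log\mathrm{OPT})^{\Theta(1)}$. We do not determine the exponent.

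Section 2 proves Theorems 1.1 and 1.2. No medium cubes are set aside. We find a scale around which the volume left free by the larger cubes changes slowly. Below that scale we insert cubes greedily into grid cells, and we refine the grid only half as fast as the cubes shrink. The choice of scale is modeled on Bourgain's choice of regular Bohr sets [3]. Placing small items in the empty cells of nested grids is an idea used in [16], and the large cubes are handled by linear grouping [8], as in [5].

Section 3 proves Theorem 1.3. We build a one-bin instance that stays hard when many copies of it are mixed. Pairs of complementary sizes turn two inequalities into an equation, a device familiar from hardness proofs for two-constraint knapsack (see [13]). Section 4 gives a consequence for the configuration linear program and some open problems.

## 2 Hypercube Packings

### 2.1 Definitions and Preliminaries

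A packing places the cubes axis-parallel inside the bins, with disjoint interiors. All sides lie in $(0,1]$, and clearly $\mathrm{vol}(I)\le\mathrm{OPT}(I)$. Logarithms are binary unless indicated, and hidden constants may depend on $d$. Throughout this section,
$$\eta=2^{-\ell},\qquad J=\kappa\ell,\qquad \delta=2^{-J}=\eta^\kappa,\qquad K=\frac{2}{\eta\,\delta^d},\qquad\alpha=\frac1{40\cdot5^d}.$$

For a power of two $t\le1$, divide every bin into $t^{-d}$ congruent *cells* of side $t$. These grids are nested. A cell *meets* a cube if their interiors intersect, and it is *free* if it meets no packed cube. The *uncovered volume* of a region is the volume of its part outside all packed cubes.

**LEMMA 2.1.** *Consider a packed cube of side $a$, and let $t\le2a$. The cells of side $t$ that meet it have total uncovered volume at most $5^d\frac{t}{2a}\,a^d$.*

*Proof.* These cells lie in the concentric cube of side $a+2t$. With $u=t/(2a)\in[0,1]$, their uncovered volume is at most $((1+4u)^d-1)a^d$. By convexity, $(1+4u)^d-1\le(5^d-1)u$. ∎

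The next lemma is a discrete form of the covering argument behind the Hardy–Littlewood maximal inequality.

**LEMMA 2.2.** *Let $\varphi_0\le\dots\le\varphi_M$ be real numbers. Call an index $k$ regular if $|\varphi_j-\varphi_k|\le|j-k|$ for all $j$. At most $2(\varphi_M-\varphi_0)$ indices are not regular.*

*Proof.* Consider the indices $k$ that have a witness $j>k$ with $\varphi_j-\varphi_k>j-k$. Take the smallest one and a witness $j$, record the interval $[k,j)$, and repeat among the indices that are at least $j$. The recorded intervals are disjoint and contain all the indices under consideration. Their total length is at most $\sum(\varphi_j-\varphi_k)\le\varphi_M-\varphi_0$. Indices with a witness on the left are counted symmetrically. ∎

### 2.2 Packing Small Cubes

We fill a cell of side $t$ by Next-Fit-Decreasing-Height (NFDH). This procedure packs a prefix of a list sorted by nonincreasing side, and it is defined by induction on the dimension.

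In dimension zero it takes one item. In dimension $d$ it opens a layer whose height is the side of the first remaining cube, and fills the base of that layer by the procedure for dimension $d-1$. It stacks such layers until the list is exhausted or the next layer does not fit. The time is linear in the number of cubes packed.

The following estimate goes back to Meir and Moser [15].

**LEMMA 2.3.** *Suppose that all sides are at most $s\le t/2$ and that NFDH does not exhaust the list. Then the volume $v$ that it packs is at least $(t-s)^d$, and the uncovered volume of the cell is at most $2^d\frac{2s}{t}\,v$.*

*Proof.* We prove the first claim by induction; it is trivial in dimension zero. Let $z_1,\dots,z_H$ be the heights of the layers, and let $z_{H+1}$ be the side of the first unpacked cube. Then $z_1+\dots+z_{H+1}>t$. By induction, the bases of the cubes in layer $h$ have total $(d-1)$-dimensional volume at least $(t-s)^{d-1}$. These cubes have height at least $z_{h+1}$. Hence
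$$v\ge(t-s)^{d-1}(z_2+\dots+z_{H+1})\ge(t-s)^d.$$

It follows that $t^d-v\le((1-s/t)^{-d}-1)v$. By convexity, $(1-x)^{-d}-1\le2x(2^d-1)$ for $x\in[0,1/2]$, which gives the second claim. ∎

### 2.3 Packing Large Cubes

The arguments here are standard. We give them in order to track the running time.

**LEMMA 2.4.** *An optimal packing of $N$ cubes can be found with $2^{O(N^2)}$ operations.*

*Proof.* Try all partitions into bins. For every pair of cubes sharing a bin, try all $2d$ choices of a coordinate separating them and of their order in that coordinate. In each coordinate, the positions must then satisfy constraints of the forms $x_i+a_i\le x_j$ and $0\le x_i\le1-a_i$, where $a_i$ is the side of cube $i$. A longest path computation solves such a system or shows that it is infeasible. ∎

**LEMMA 2.5.** *A sorted list $L$ of $N$ cubes of side greater than $\delta$ can be packed into at most $(1+\eta)\mathrm{OPT}(L)$ bins with $O(N)+2^{O(K^4)}$ operations.*

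*Proof.* If $N<K^2$, apply Lemma 2.4. Otherwise let $q=\lceil N/K\rceil$. Split $L$, in nonincreasing order, into groups $G_1,\dots,G_g$ of $q$ cubes each, the last possibly smaller. Then $g\le K$. Give each cube of $G_1$ its own bin.

Let $L'$ contain, for each $i<g$, exactly $q$ copies of the smallest cube of $G_i$; call these cubes of type $i$. Then $\mathrm{OPT}(L')\le\mathrm{OPT}(L)$. A packing of $L'$ yields a packing of $G_2\cup\dots\cup G_g$, by putting $G_{i+1}$ in the places of type $i$.

A *configuration* is a vector $c=(c_1,\dots,c_{g-1})$ of multiplicities of the types that fits into one bin. A bin holds at most $\delta^{-d}\le K$ cubes, so there are at most $(K+1)^K$ candidates. Test each by Lemma 2.4. Then find a basic optimal solution of
$$\min\sum_cx_c\quad\text{subject to}\quad\sum_cc_ix_c\ge q\ \ (i<g),\qquad x\ge0.$$
Trying all bases takes $2^{O(K^2\log K)}$ operations. The solution has value at most $\mathrm{OPT}(L')$ and at most $g-1$ nonzero entries. Round these up. The total number of bins is at most
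$$\mathrm{OPT}(L)+(g-1)+q\le\mathrm{OPT}(L)+K+N/K.$$
Finally, $K+N/K\le2N/K=\eta N\delta^d\le\eta\,\mathrm{OPT}(L)$. ∎

### 2.4 The General Case

Given $\epsilon$, choose $\eta=2^{-\ell}$ with $\epsilon/4<\eta\le\epsilon/2$. For $0\le j<J$, *class $j$* consists of the cubes with side in $(2^{-j-1},2^{-j}]$. *Class $J$* consists of all cubes of side at most $\delta$. Let $V_j$ be the total volume of class $j$. Algorithm $A$ proceeds as follows.

**(1)** Sort $I$. Pack the list $L$ of cubes of side greater than $\delta$ by Lemma 2.5.

**(2)** If fewer than $\lceil\mathrm{vol}(I)/(1-\eta)\rceil$ bins are open, add empty bins to reach this number. Let $m$ be the resulting number of bins. No further bin will be opened.

**(3)** Put $F_j=m-\sum_{i<j}V_i$ for $0\le j\le J+1$. Find an index $k$ with $\ell+5\le k\le J$ such that
$$F_{k-h}\le(1+\alpha)^hF_k\quad(0\le h\le k),\qquad F_k\le(1+\alpha)^hF_{k+h}\quad(0\le h\le J+1-k).\tag{2.1}$$
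Keep the cubes of classes $0,\dots,k-1$ in place, and remove all others.

**(4)** For $r=0,1,\dots,J-k$, perform the following *stage $r$*. Put
$$s_r=2^{-k-r},\qquad t_r=2^{1-k-\lfloor r/2\rfloor}.$$
While class $k+r$ has unpacked cubes, take a free cell of side $t_r$ and fill it with these cubes by NFDH.

The cubes of stage $r$ have side at most $s_r$, and
$$2s_r/t_r=2^{-\lceil r/2\rceil}\le2^{-r/2}.\tag{2.2}$$

**Analysis of the Running Time.** Step (1) takes $O(n\log n)+2^{O(K^4)}$ operations. Steps (2) and (3) take $O(n+J^2)$, since $m\le2n$.

For step (4), keep a table recording which cells of side $\delta$ are free. Entering a cube in the table costs $O(\delta^{-d})$. Since $t_r\ge\delta$, one scan at the start of a stage lists its free cells, and filling one of them does not affect the others. The total cost is $O((n+mJ)\delta^{-d})=O(nK)$. Distinguishing the cases $K\le\log n$ and $K>\log n$ shows that $nK\le n\log n+K2^K$.

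As $K=2\eta^{-(d\kappa+1)}$, we obtain the bound of Theorem 1.1 with $C_d=4(d\kappa+1)$. Coordinates are sums of input sides and grid coordinates, and volumes are sums of $d$th powers of input sides. These numbers, and those in (2.1) and in the linear program, have length polynomial in the input length and $1/\epsilon$.

**Analysis of the Algorithm.** It remains to show that steps (3) and (4) can be carried out.

**LEMMA 2.6.** *Start from any packing of $L$ into $m\ge1$ bins, where $\mathrm{vol}(I)\le(1-\eta)m$. Then the index $k$ of step (3) exists, and step (4) never runs out of free cells.*

*Proof.* We have $m=F_0\ge\dots\ge F_{J+1}\ge\eta m$. Apply Lemma 2.2 to $\varphi_j=\log_{1+\alpha}(m/F_j)$; regularity is then exactly (2.1). Since $\log(1+\alpha)\ge\alpha$, at most $2\ell/\alpha=80\cdot5^d\ell$ indices are not regular. Step (3) has $J-\ell-4>80\cdot5^d\ell$ candidates, so $k$ exists.

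Suppose that in stage $r$ some cube of class $k+r$ is unpacked and no cell of side $t_r$ is free. Write $F=F_{k+r+1}$. Only cubes of classes up to $k+r$ have been placed, so the bins have uncovered volume at least $F$. We show that this volume is at most $3F/4$.

Call a cell filled in step (4) a *host*. A host is *closed* if NFDH did not exhaust its class there. Each stage has at most one host that is not closed. Since the grids are nested, a cell of side $t_r$ that meets a cube placed in step (4) lies inside the host of that cube.

Every cell of side $t_r$ meets some cube, so it falls under at least one of the following three cases.

**(i)** *Cells meeting a cube kept in step (3).* A cube of class $k-h$, with $h\ge1$, has side $a>2^{h-k-1}$. Thus
$$t_r/(2a)\le2^{1-h-\lfloor r/2\rfloor}\le1.$$
By (2.1), $V_{k-h}\le F_{k-h}-F_k\le((1+\alpha)^h-1)F_k$. Lemma 2.1 bounds the uncovered volume of these cells by
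$$5^d\,2^{-\lfloor r/2\rfloor}F_k\sum_{h\ge1}2^{1-h}\big((1+\alpha)^h-1\big)=5^d\,2^{-\lfloor r/2\rfloor}F_k\,\frac{4\alpha}{1-\alpha}.$$
Again by (2.1), $F_k\le(1+\alpha)^{r+1}F\le2^{\lfloor r/2\rfloor+1}F$. The contribution of this case is therefore at most $10\cdot5^d\alpha F=F/4$.

**(ii)** *Cells meeting a cube whose host is closed.* For $p\le r$, let $U_p$ be the uncovered volume of the cells meeting such a cube of stage $p$. We bound $U_p$ in two ways.

These cells lie in the closed hosts of stage $p$. Lemma 2.3 and (2.2) give
$$U_p\le5^d\,2^{-p/2}\,V_{k+p}.\tag{2.3}$$
We also claim that
$$U_p\le5^d\,2^{p+1-\lfloor r/2\rfloor}\,V_{k+p}.\tag{2.4}$$
If the exponent $p+1-\lfloor r/2\rfloor$ is positive, this follows from (2.3). Otherwise $p<r$, so $k+p<J$, and the cubes of stage $p$ have side $a>s_p/2$. Then $t_r/(2a)\le t_r/s_p=2^{p+1-\lfloor r/2\rfloor}\le1$, and Lemma 2.1 gives (2.4).

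Take the geometric mean of (2.3) and (2.4) with weights $2/3$ and $1/3$. The variable $p$ cancels from the exponent:
$$U_p\le5^d\,2^{(1-\lfloor r/2\rfloor)/3}\,V_{k+p}\le\sqrt2\cdot5^d\,2^{-r/6}\,V_{k+p}.$$
By (2.1) and $1+\alpha\le2^{1/12}$,
$$\sum_{p=0}^rV_{k+p}=F_k-F\le\big((1+\alpha)^{r+1}-1\big)F\le\alpha(r+1)2^{r/12}F.$$
For all $r\ge0$ we have $(r+1)2^{-r/12}\le12\cdot2^{1/12}/(e\ln2)<7$. Hence
$$\sum_{p=0}^rU_p\le7\sqrt2\cdot5^d\alpha F\le F/4.$$

**(iii)** *Cells meeting a cube whose host is not closed.* Since $k\ge\ell+5$, these hosts have total volume at most
$$\sum_{p}t_p^d\le\sum_{p\ge0}2^{1-k-\lfloor p/2\rfloor}=2^{3-k}\le\eta/4\le F/4.$$

The three cases add up to at most $3F/4<F$, a contradiction. ∎

*Proof of Theorems 1.1 and 1.2.* For Theorem 1.2, take an optimal packing of $L$, add empty bins as in step (2), and apply Lemma 2.6. For Theorem 1.1, Lemmas 2.5 and 2.6 give
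$$A(I)\le\max\left\{(1+\eta)\mathrm{OPT}(L),\ \left\lceil\frac{\mathrm{vol}(I)}{1-\eta}\right\rceil\right\}\le\lceil(1+2\eta)\mathrm{OPT}(I)\rceil,$$
and $2\eta\le\epsilon$. ∎

## 3 Lower Bounds for Packing Squares

Copying an instance that is hard for one bin need not amplify its hardness, because a packing may mix squares from different copies. We therefore need a reduction that controls every possible content of a bin. The notation of this section is independent of that of Section 2.

### 3.1 The Reduction

**Input.** We reduce from PARTITION: given positive integers $b_1,\dots,b_N$ with even sum $2S$, decide whether some of them sum to $S$. We assume $N\ge2$. The problem is NP-hard. Under ETH it has no algorithm running in time $2^{o(N)}$ times a polynomial in the input length. (This bound is proved for SUBSET SUM in [11], and the usual reduction to PARTITION adds two numbers.)

**Encoding the Numbers.** Put
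$$G=4NS,\qquad T=\{G^i,\ G^i+b_i:1\le i\le N\},\qquad\tau=S+\sum_{i=1}^NG^i.$$
The set $T$ consists of $2N$ distinct positive integers, none greater than $\tau$.

**The Squares.** Put
$$k=N+3,\qquad Z=2k\tau,\qquad c=(k+1)Z,\qquad B=c+Z,\qquad W=3c+NB+\tau.$$
We use bins of side $W$; dividing all lengths by $W$ gives unit bins. The list $I_1$ contains:

- one *big* square, of side $W-2B$;
- eight *short* squares: seven of side $c$, and one *marked* square of side $c+2\tau$;
- $4N$ *standard* squares, of sides $B+t$ and $B-t$ for $t\in T$.

Short and standard squares are called *small*. There are $4k-4$ of them. The list $I_m$ consists of $m$ copies of $I_1$, and it can be written down in time $m$ times a polynomial in the length of the PARTITION instance.

Let $\gamma=W/(k+1)$. From $kc\le W<kB$ and $k\ge5$ we obtain
$$\gamma<c,\qquad3\gamma>2B,\qquad W>4B.\tag{3.1}$$
Also $c+2\tau\le B-\tau$, because $Z\ge3\tau$. Since $W>4B$, no bin holds two big squares.

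### 3.2 Analysis of Correctness

**LEMMA 3.1.** *If the PARTITION instance is positive, then $T$ splits into two sets of $N$ elements, each with sum $\tau$. Conversely, if $N$ elements of $T\cup(-T)$, with repetitions allowed, sum to $\tau$, then the instance is positive.*

*Proof.* Suppose $\sum_{i\in X}b_i=S$. Choose $G^i+b_i$ for $i\in X$ and $G^i$ for $i\notin X$. Both this set and its complement in $T$ have sum $\tau$.

For the converse, let $z_i$ be the number of terms with index $i$, counted with their signs. Then
$$\sum_{i=1}^N(z_i-1)G^i=S-R,$$
where $R$ is a signed sum of at most $N$ of the numbers $b_i$. The left side is a multiple of $G$, while $|S-R|\le S+2NS<G$. So both sides vanish. Since $|z_i-1|\le N+1<G$, every $z_i$ equals $1$. There are only $N$ terms, so each index occurs once, with a positive sign. Thus $R=S$ is a subset sum. ∎

**LEMMA 3.2.** *If the PARTITION instance is positive, then $\mathrm{OPT}(I_m)=m$.*

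*Proof.* The big squares need $m$ bins, so it suffices to pack $I_1$ into one. Since $2c\le2B\le3c$, the rectangles
$$[2B,W]^2,\qquad[0,2c]\times[0,3c],\qquad[2c,W]\times[0,2B],\qquad[0,2B]\times[3c,W]$$
have disjoint interiors. The first receives the big square, and the second receives six squares of side $c$.

For the third, let $t_1\ge\dots\ge t_N$ be one of the two sets of Lemma 3.1. Define
$$p_0=3c,\quad p_j=p_{j-1}+B+t_j,\qquad q_0=3c+2\tau,\quad q_j=q_{j-1}+B-t_j.$$
Then $p_N=q_N=W$, and $p_j\le q_j$ for all $j$. For $1\le j\le N$, place an upper and a lower square at
$$[p_{j-1},p_j]\times[B-t_j,2B]\qquad\text{and}\qquad[q_{j-1},q_j]\times[0,B-t_j].$$
Lower square $i$ lies below upper square $j$ when $i\le j$, because $t_i\ge t_j$. It lies to the right of that square when $i>j$, because $q_{i-1}\ge p_j$.

Place the marked square at $[2c,3c+2\tau]\times[0,c+2\tau]$. It is to the left of the lower squares and below the upper ones. Place the last short square at $[2c,3c]\times[c+2\tau,2c+2\tau]$, to the left of both rows.

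The standard squares for the other half of $T$ can be arranged in the same way inside $[3c,W]\times[0,2B]$. Exchanging the two coordinates puts them into the fourth rectangle. ∎

We now examine an arbitrary bin in a packing of $I_m$. Its *grid points* are the $k^2$ points $(i\gamma,j\gamma)$ with $1\le i,j\le k$.

By (3.1), every small square has a grid point in its interior. A big square has side greater than $(k-2)\gamma$, so its interior contains a block of at least $(k-2)\times(k-2)$ grid points. Hence a bin holds at most $k^2$ small squares, and at most $4k-4$ if it also holds a big square.

Call a bin *full* if it holds a big square and $4k-4$ small squares. In a full bin, the big square contains exactly $(k-2)^2$ grid points, each small square contains exactly one, and all grid points are used.

Two horizontal and two vertical lines of grid points then miss the interior of the big square. We call them *outer lines*. Each carries $k$ small squares, namely those containing its grid points, and their sides sum to at most $W$. Four *corner squares* are carried by two outer lines. Every other small square is carried by exactly one.

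**LEMMA 3.3.** *A full bin holds at least eight short squares. If it holds exactly eight, then the corner squares are short, and each outer line carries three short and $N$ standard squares.*

*Proof.* If an outer line carried at most two short squares, its sides would sum to at least
$$2c+(N+1)(B-\tau)=W+Z-(N+2)\tau>W.$$
So each of the four lines carries at least three. Only the four corner squares can be counted twice. This gives the bound $12-4=8$ and the description of equality. ∎

Call a full bin *tight* if it holds exactly eight short squares.

**LEMMA 3.4.** *Consider two parallel outer lines of a tight bin. For every $j$, the $j$th standard squares along these lines have sides summing to at most $2B$.*

*Proof.* By symmetry, assume that the lines are horizontal. Let the grid points in the big square have abscissas $(h+1)\gamma,\dots,(h+k-2)\gamma$, where $h\in\{0,1,2\}$. On either line, the first $h$ and the last $2-h$ squares are corner squares, and hence short.

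The $j$th standard square therefore starts no earlier than $hc+(j-1)(B-\tau)$ and ends no later than $W-(2-h)c-(N-j)(B-\tau)$. Its horizontal projection lies in
$$\big[\,hc+(j-1)B-N\tau,\ \ (h+1)c+jB+N\tau\,\big].$$
This interval has length $c+B+2N\tau=2B-6\tau$, while the square has side at least $B-\tau$. So the interior of the projection contains the midpoint
$$x_j=(h+\tfrac12)c+(j-\tfrac12)B.$$

Moreover, $x_j>(h+1)c>(h+1)\gamma$ and
$$W-x_j\ge(\tfrac52-h)c+\tfrac12B+\tau>(3-h)\gamma.$$
The last inequality says that $x_j<(h+k-2)\gamma$. The vertical line $x=x_j$ thus crosses the interiors of both standard squares and of the big square. Their three sides sum to at most $W$, which proves the claim. ∎

If $t$ is the $i$th smallest element of $T$, give the squares of side $B+t$ *rank* $i$ and those of side $B-t$ rank $-i$. If two standard squares have sides summing to at most $2B$, then their ranks sum to at most zero, with equality only if the sides sum to exactly $2B$.

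Lemma 3.4 splits the standard squares of a tight bin into such pairs. The total rank in a tight bin is therefore a nonpositive integer. Call a tight bin *balanced* if its total rank is zero.

**LEMMA 3.5.** *If a balanced bin holds a marked square, then the PARTITION instance is positive.*

*Proof.* Take an outer line carrying the marked square, together with the parallel outer line. Their standard squares form $N$ pairs, each with sides summing to exactly $2B$. Their six short squares have sides summing to at least $6c+2\tau$. The total is at least $2NB+6c+2\tau=2W$.

Consequently both lines have total exactly $W$, and the second line carries no marked square. Writing its standard sides as $B+y_1,\dots,B+y_N$, we get
$$y_1+\dots+y_N=W-3c-NB=\tau.$$
Lemma 3.1 applies. ∎

**LEMMA 3.6.** *If the PARTITION instance is negative, then for every $m\ge1$,*
$$\mathrm{OPT}(I_m)\ge m+\frac{m}{648k^4}.$$

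*Proof.* Consider a packing into $m+g$ bins. Exactly $g$ bins have no big square, and they hold at most $k^2g$ of the $(4k-4)m$ small squares. Each other bin holds at most $4k-4$. Hence at least $m-k^2g$ bins are full.

There are $8m$ short squares. By Lemma 3.3, at most $8k^2g$ full bins hold more than eight. Hence at least $m-9k^2g$ bins are tight.

A tight bin holds $4N$ standard squares, so at most $36Nk^2g$ standard squares lie outside the tight bins. Each has rank at most $2N$, and the total rank of $I_m$ is zero. The tight bins therefore have total rank at least $-72N^2k^2g$, so at most $72N^2k^2g$ of them are not balanced. Hence at least $m-81k^4g$ bins are balanced.

It follows that at most $648k^4g$ short squares lie outside the balanced bins. By Lemma 3.5, these include all $m$ marked squares. Thus $m\le648k^4g$. ∎

*Proof of Theorem 1.3.* By Lemmas 3.2 and 3.6, a packing algorithm decides PARTITION if, for positive instances, its additive error on $I_m$ is less than $m/(648k^4)$. We may assume that $\beta<1$ is rational. We may also assume that $N$ is large, since bounded $N$ can be handled by enumeration.

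(a) Take $m=N^{\lceil5/\beta\rceil}$. The error is $O(m^{1-\beta})=O(m/N^5)$, and $I_m$ has polynomial length. So PARTITION would be in $P$.

(b) Take $m=2^{\lceil N^\theta\rceil}$ with $\theta=(4+\beta/2)/(4+\beta)<1$. The error is $O(m/N^{4+\beta/2})$. The running time is $2^{O(N^\theta)}$ times a polynomial in the length of the PARTITION instance, contradicting ETH.

(c) Take $m=2000k^4$ and $\epsilon=1/m$. The error is at most $2<m/(648k^4)$. The running time is $2^{o(N)}$ times a polynomial, again contradicting ETH. ∎

## 4 Concluding Remarks and Related Problems

Theorem 1.2 also bounds the gap of the configuration linear program. Let $\mathrm{LP}(I)$ be the minimum weight of a fractional cover of $I$ by sublists that fit into one bin.

**COROLLARY 4.1.** *For fixed $d$ and nonempty $I$,*
$$\mathrm{OPT}(I)\le\mathrm{LP}(I)+O\big(\mathrm{LP}(I)^{1-1/(d\kappa+2)}\big).$$

*Proof.* Use the notation of Section 2, and run the grouping procedure of Lemma 2.5 regardless of the number $N$ of large cubes. The list $L'$ arises by shrinking a sublist of $I$, so its linear program has value at most $\mathrm{LP}(I)$. Hence $\mathrm{OPT}(L)\le\mathrm{LP}(I)+K+N/K$. We have $N/K\le\eta\,\mathrm{vol}(I)$ and $\mathrm{vol}(I)\le\mathrm{LP}(I)$. Theorem 1.2 now gives
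$$\mathrm{OPT}(I)\le(1+2\eta)\mathrm{LP}(I)+2\eta^{-(d\kappa+1)}.$$
Choose $\eta=\Theta(\mathrm{LP}(I)^{-1/(d\kappa+2)})$. ∎

For squares, this gap is smaller than the error that any polynomial time algorithm can guarantee unless $P=NP$. The difficulty exhibited by Theorem 1.3 is thus already present in solving the linear program.

Several questions remain. Under ETH, the best exponent $c$ in an additive error $\mathrm{OPT}/\log^c\mathrm{OPT}$ for squares lies between $1/C_2$ and $4$. Our constant $C_2$ is large and has not been optimized. Our lower bounds are proved only for $d=2$, and they use sides with polynomially many bits. It would be interesting to extend them to each fixed $d\ge3$ and to sides written in unary.
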